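# Uniform Convexity and Empirical Central Limit Theorems for Martingales.

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix a probability $P$ and a countable class of square integrable functions with bounded means. We prove that the martingale empirical process is bounded in probability for every adapted stationary ergodic sequence with marginal $P$ if and only if the class is bounded in a normed space obeying a one-sided parallelogram inequality with a square integrable weight. The process is tight uniformly over these sequences if and only if the class is totally bounded in such a space. For classes of sets, both conditions are equivalent to the central limit theorem for all these sequences. When $P$ is nonatomic, we also find all the Banach lattice norms in which Ossiander's bracketing condition is sufficient.

## 1 Introduction

Billingsley [7] and Ibragimov [16] showed that a stationary ergodic sequence of real martingale differences satisfies the central limit theorem once its variance is finite. Their hypothesis bears on the marginal distribution alone. Since many limit theorems for dependent variables are reduced to this one, it is natural to ask what replaces the finite variance for empirical processes, or for variables with values in a Banach space.

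A first line of work uses entropy. Ossiander [22] treated independent observations by means of $\mathbb L^2$ brackets, and Doukhan, Massart and Rio [14] found the norm suited to absolutely regular sequences. Martingale differences were studied by Levental [19], Bae and Levental [3], Nishiyama [21], and Dedecker and Louhichi [12]. In [12] the brackets are measured by $d_2(f)=\|\mathbb E(f^2(X_1)|\mathcal M_0)\|_\infty^{1/2}$. This norm involves the conditional distributions, and when only the marginal is known it can be as large as the supremum norm.

A second line of work uses geometry. Pisier [23] proved that martingale inequalities characterize the Banach spaces with an equivalent uniformly smooth or uniformly convex norm. Woyczyński [27] and Cuny [11] obtained the martingale central limit theorem in 2-smooth spaces. For independent variables, Zinn [29] noticed that such arguments gain in scope when spaces are replaced by operators. The same geometry governs martingales whose increments are arbitrary elements of a bounded set (see [25], [24], [1], [9]), and constraints on the conditional distributions are considered in [8]. As far as we know, no necessary and sufficient condition has been given for a prescribed marginal $P$.

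We give such a condition here. Consider the normed spaces of functions for which, for some $w$ in $\mathbb L^2(P)$,

$$\|f\|^2+\|g/w\|_\infty^2\le\tfrac12\big(\|f+g\|^2+\|f-g\|^2\big).$$

Let $\mathcal F$ be a countable class of $\mathbb L^2(P)$ with bounded means. Its martingale empirical process is bounded in probability for every adapted stationary ergodic sequence with marginal $P$ exactly when $\mathcal F$ is bounded in one of these spaces. It is tight uniformly over these sequences exactly when $\mathcal F$ is totally bounded in one of them. Both criteria are deterministic. By contrast, the classical characterizations for independent observations involve the sample itself (see [18], Chapters 10 and 14).

Weak convergence for each ergodic sequence separately lies between these two properties. For classes of sets all three coincide. For general classes they differ, and we do not characterize the intermediate one.

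The main point is necessity: a qualitative bound, with constants depending on the sequence, has to produce one weight and one norm. We obtain the weight by a separation argument in the spirit of Maurey's factorization theorems [20], and the norm by Pisier's method. When the separation fails, we construct a stationary sequence with marginal exactly $P$ for which the process is large.

Section 2 fixes the notation and Section 3 contains the two characterizations. In Section 4 we apply them to entropy with bracketing, to classes of sets and to Banach spaces. Section 5 gives central limit theorems, including one for the usual empirical process under nonuniform $\beta$-mixing. The characterizations are proved in Section 6. The Appendix contains a maximal inequality and two constructions.

## 2 Martingale empirical process and tightness in $\ell^\infty(\mathcal F)$.

Let $P$ be a Borel probability on a Polish space $\mathcal X$. Unless otherwise stated, $\mathcal F$ is a countable class of functions of $\mathbb L^2(P)$ with $\sup_{f\in\mathcal F}|P(f)|<\infty$. For a real function $z$ on $\mathcal F$, put $\|z\|_{\mathcal F}=\sup_{f\in\mathcal F}|z(f)|$, which may be infinite. The letter $K$ denotes absolute constants, and a fair sign is a variable uniformly distributed on $\{-1,1\}$.

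**Definition 2.1.** *A $P$-sequence is a sequence $(X_i)_{i\ge1}$ of variables with law $P$, together with a filtration $(\mathcal M_i)_{i\ge0}$ to which it is adapted. Its martingale empirical process is*

$$W_n(f)=\frac1{\sqrt n}\sum_{i=1}^n\Big(f(X_i)-\mathbb E(f(X_i)|\mathcal M_{i-1})\Big).$$

*The $P$-sequence is stationary if $X_i=h(\zeta_i)$ and $\mathcal M_i=\sigma(\zeta_j,j\le i)$, where $h$ is measurable and $(\zeta_i)_{i\in\mathbb Z}$ is strictly stationary with values in a Polish space. It is ergodic if moreover $(\zeta_i)$ is ergodic.*

This is the process of [12], Section 4.2, except that the filtration may be larger than the natural one. The next definition involves no auxiliary filtration.

**Definition 2.2.** *A marked sequence is a strictly stationary ergodic sequence $(X_i,\varepsilon_i)_{i\in\mathbb Z}$ such that $X_i$ has law $P$ and $\varepsilon_i$ is a fair sign independent of $\sigma(X_i,(X_j,\varepsilon_j)_{j<i})$. We set*

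$$R_n(f)=\frac1{\sqrt n}\sum_{i=1}^n\varepsilon_if(X_i).$$

Thus $R_n$ is the ordinary empirical process of the pairs, indexed by the functions $(x,s)\mapsto sf(x)$, and its summands are martingale differences. Note that $X_i$ may depend on the earlier signs.

We say that $\|W_n\|_{\mathcal F}$ is *bounded in probability* if $\limsup_n\mathbb P(\|W_n\|_{\mathcal F}>u)$ tends to zero as $u$ tends to infinity. To a finite partition of $\mathcal F$ we associate the class $\mathcal D$ of differences of two functions lying in the same cell. We say that $W_n$ is *tight uniformly* over a family of sequences if, for every $\epsilon>0$, there is a finite partition such that

$$\limsup_{n\to\infty}\ \sup\ \mathbb P(\|W_n\|_{\mathcal D}>\epsilon)\le\epsilon,\tag{2.1}$$

the supremum being taken over the family. For a single sequence we simply say *tight*. The same terms are used for $R_n$.

Since $\mathbb E\,W_n(f)^2\le\|f\|_2^2$, condition (2.1) for a single sequence is the usual asymptotic tightness. Together with finite-dimensional convergence, it is equivalent to weak convergence to a tight limit in $\ell^\infty(\mathcal F)$ (see [26], Theorems 1.5.4 and 1.5.6).

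## 3 From uniform convexity to tightness, and conversely

**Definition 3.1.** *For a nonnegative $w$ in $\mathbb L^2(P)$, let $|g|_w=\inf\{c\ge0:|g|\le cw\ \ P\text{-a.s.}\}$. A linear subspace $L$ of $\mathbb L^2(P)$ with a norm $\|.\|$ is a $\mathcal U$-space with weight $w$ if*

$$\|f\|^2+|g|_w^2\le\tfrac12\big(\|f+g\|^2+\|f-g\|^2\big)\quad\text{for all }f,g\in L.\tag{3.1}$$

*We denote by $\Lambda(\mathcal F)$ the infimum of $\|w\|_2$ over all $\mathcal U$-spaces whose unit ball contains $\mathcal F$.*

Dividing the norm by a constant multiplies the weight by that constant. Hence $\Lambda(\mathcal F)$ is finite exactly when $\mathcal F$ is bounded in some $\mathcal U$-space. The choice $f=0$ gives $|g|_w\le\|g\|$, so that $w$ is an envelope of the unit ball. Conversely, a Hilbert space whose unit ball has a square integrable envelope is a $\mathcal U$-space. In general (3.1) asks much less than uniform convexity of $L$, because the gain is measured in the weaker norm $|.|_w$.

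We shall use the following consequence of (3.1). Let $e_1,\dots,e_T$ be independent fair signs and $f_t=f_{t-1}+e_tg_t$, where $f_0\in L$ is fixed and $g_t\in L$ is a function of $e_1,\dots,e_{t-1}$. Then

$$\sum_{t=1}^T\mathbb E|g_t|_w^2\le\mathbb E\|f_T\|^2.\tag{3.2}$$

**Theorem 3.2.** *Let $\mathcal F$ be a countable class of $\mathbb L^2(P)$ with bounded means. The following are equivalent:*

1. *For every ergodic $P$-sequence, $\|W_n\|_{\mathcal F}$ is bounded in probability.*
2. *For every marked sequence, $\|R_n\|_{\mathcal F}$ is bounded in probability.*
3. *$\mathcal F$ is a bounded subset of a $\mathcal U$-space.*

*Moreover, for any countable class $\mathcal G$ of $\mathbb L^2(P)$, any $P$-sequence and any $n$,*

$$\mathbb E\|W_n\|_{\mathcal G}^2\le8\Lambda(\mathcal G)^2,\tag{3.3}$$

*and, the supremum being taken over all $n$ and all marked sequences,*

$$\frac{\Lambda(\mathcal G)}{720}\le\sup\big(\mathbb E\|R_n\|^2_{\mathcal G}\big)^{1/2}\le\sqrt2\,\Lambda(\mathcal G).\tag{3.4}$$

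**Theorem 3.3.** *Let $\mathcal F$ be a countable class of $\mathbb L^2(P)$ with bounded means. The following are equivalent:*

1. *$W_n$ is tight uniformly over the ergodic $P$-sequences.*
2. *$R_n$ is tight uniformly over the marked sequences.*
3. *$W_n$ is tight for every $P$-sequence, stationary or not.*
4. *$\mathcal F$ is a totally bounded subset of a $\mathcal U$-space.*

**Remark 3.4.** Dedecker and Louhichi [12] derive tightness from maximal inequalities. Theorem 3.2 goes the other way: if the central limit theorem holds for all ergodic $P$-sequences, then the supremum over the whole class obeys the second moment bound of a single function $w$. In particular $\mathcal F$ has a square integrable envelope, which is not necessary for independent observations.

**Remark 3.5.** When $\Lambda(\mathcal F)=\infty$, the sequences that we construct are absolutely regular. Theorem 3.2 is therefore unchanged if ergodicity is replaced by $\beta$-mixing with an unspecified rate.

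**Remark 3.6.** Weak convergence of $W_n$ for every ergodic $P$-sequence implies the conditions of Theorem 3.2 and follows from those of Theorem 3.3. Neither implication can be reversed in general (cf. Example 7.3). Both can be reversed for classes of sets (cf. Theorem 4.2).

## 4 From the general criterion to particular classes

### 4.1 Entropy with bracketing

By a Banach lattice we mean a Banach space $(L_0,\|.\|_0)$ contained in $\mathbb L^2(P)$ with the following property: if $g\in L_0$, $f$ is measurable and $|f|\le|g|$, then $f\in L_0$ and $\|f\|_0\le\|g\|_0$. Let $\mathbb H(\mathcal F,u,\|.\|_0)$ be the logarithm of the least number of order intervals $[f,g]$ of $L_0$ with $\|g-f\|_0\le u$ which cover $\mathcal F$. Ossiander's condition reads

$$\int_0^1\sqrt{\mathbb H(\mathcal F,u,\|.\|_0)}\,du<\infty.\tag{4.1}$$

**Theorem 4.1.** *Let $P$ be nonatomic and let $L_0$ be a Banach lattice. The following are equivalent:*

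1. *For every countable class of $L_0$ satisfying (4.1) and every ergodic $P$-sequence, $\|W_n\|_{\mathcal F}$ is bounded in probability.*
2. *Every countable class of $L_0$ satisfying (4.1) is totally bounded in a $\mathcal U$-space.*
3. *There is $w$ in $\mathbb L^2(P)$ such that $|f|_w\le\|f\|_0$ for all $f$ in $L_0$.*

Thus, if only the marginal is known, the brackets must be small in a weighted supremum norm. The norm $d_2$ of [12] cannot be replaced by an $\mathbb L^p$ norm with $2\le p<\infty$, nor by any stronger Orlicz norm with a finite Young function.

*Proof.* By Lemma 7.2, 3 implies 2, and by Theorem 3.2, 2 implies 1.

Suppose that 3 fails. Then the essential supremum of the unit ball is not in $\mathbb L^2(P)$, so that finite maxima of elements of this ball have arbitrarily large $\mathbb L^2$ norms. Restricting each function to the set where it is the first to attain the maximum, we find for each $k\ge1$ nonnegative functions $u_{k,1},\dots,u_{k,m_k}$, carried by disjoint sets $A_{k,j}$, with

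$$\|u_{k,j}\|_0\le2^{-k}\quad\text{and}\quad\sum_j\|u_{k,j}\|_2^2\ge k.$$

Choose increasing integers $d_k\ge m_k+m_{k+1}$ such that $\epsilon_k=2^{1-k}d_k^{-1/2}$ satisfies $m_{k+1}\epsilon_{k+1}\le\epsilon_k/2$. Split $A_{k,j}$ into $d_k$ sets $A_{k,j,l}$ on which $u_{k,j}^2$ has the same integral. Define

$$g_{k,j,l}=d_k^{-1/2}u_{k,j}\mathbf 1_{A_{k,j,l}},\qquad\mathcal F_k=\Big\{\sum_{l=1}^{d_k}\pm g_{k,j,l},\ j\le m_k\Big\},\qquad\mathcal F=\bigcup_k\mathcal F_k.$$

The classes $\mathcal F_1,\dots,\mathcal F_k$ contain at most $k4^{d_k}$ functions in all. The class $\mathcal F_{k+1}$ is covered by $m_{k+1}$ brackets of size $\epsilon_{k+1}$. Since $L_0$ is complete, all the remaining classes lie in one bracket of size at most $\sum_{i\ge k+2}m_i\epsilon_i\le\epsilon_{k+1}$. Hence $\mathbb H(\mathcal F,\epsilon_{k+1},\|.\|_0)\le Kd_k$, and (4.1) follows from $\sum\epsilon_k\sqrt{d_k}<\infty$.

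If $\mathcal F$ were in the unit ball of a $\mathcal U$-space with weight $w$, (3.2) would give $\sum_l|g_{k,j,l}|_w^2\le1$. Therefore

$$\|u_{k,j}\|_2=\sum_l\|g_{k,j,l}\|_2\le\sum_l|g_{k,j,l}|_w\,\|w\mathbf 1_{A_{k,j,l}}\|_2\le\|w\mathbf 1_{A_{k,j}}\|_2.$$

Squaring and summing in $j$, we would get $\|w\|_2^2\ge k$ for all $k$. So $\Lambda(\mathcal F)=\infty$, and 1 fails by Theorem 3.2. $\square$

### 4.2 Classes of sets

We identify sets with their indicators. A class $\mathcal C$ shatters a tree of depth $T$ in $A$ if there are points $x_t=x_t(e_1,\dots,e_{t-1})$ of $A$, $1\le t\le T$, such that for each $e$ in $\{-1,1\}^T$ some $C_e\in\mathcal C$ contains exactly those $x_t$ with $e_t=1$. The supremum of these depths is the Littlestone dimension of $\mathcal C$ on $A$. We need two known facts.

a) (Shelah and Hodges, see [2].) The dimension is infinite if and only if, for every $m$, there are points $x_1,\dots,x_m$ and sets $C_1,\dots,C_m$ with $x_i\in C_j$ exactly when $i\le j$. In particular, its finiteness is preserved when the roles of points and sets are exchanged.

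b) ([1], see also [9].) If the dimension on $A$ is at most $k$, with $k\ge1$, then for any points $x_t(e_1,\dots,e_{t-1})$ of $A$ and independent fair signs $e_t$,
$$\mathbb E\sup_{C\in\mathcal C}\Big|\sum_{t=1}^me_t\mathbf 1_C(x_t)\Big|\le K\sqrt{km}.$$

Call a measurable map $D:\mathcal X\to[0,\infty]$ a *dimension function* if, for each integer $k\ge1$, the Littlestone dimension of $\mathcal C$ on $\{D\le k\}$ is at most $k$.

**Theorem 4.2.** *Let $\mathcal C$ be a countable class of Borel sets. Then $W_n$ converges weakly to a tight limit in $\ell^\infty(\mathcal C)$ for every ergodic $P$-sequence if and only if $\Lambda(\mathcal C)<\infty$. In that case the conditions of Theorem 3.3 hold. For $\Lambda(\mathcal C)$ to be finite, it is necessary that some dimension function be integrable, and sufficient that some dimension function satisfy*

$$\sum_{r\ge0}\sqrt{2^rP(D>2^r)}<\infty.\tag{4.2}$$

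Condition (4.2) holds when $D(\log(2+D))^{b}$ is integrable for some $b>1$.

*Proof.* Convergence implies $\Lambda(\mathcal C)<\infty$ by Theorem 3.2. Conversely, let $\mathcal C$ lie in the unit ball of a $\mathcal U$-space with weight $w$. On a set $\mathcal X_1$ of probability one, $|g|\le|g|_ww$ holds for all rational combinations $g$ of elements of $\mathcal C$. Put $D=4w^2$ on $\mathcal X_1$ and $D=\infty$ elsewhere.

Given a shattered tree of depth $T$ in $\{D\le k\}$, set $f_t=\mathbb E(\mathbf 1_{C_e}|e_1,\dots,e_t)$. Then $f_t-f_{t-1}=e_tg_t$ with $g_t(x_t)=1/2$, so that $|g_t|_w^2\ge1/k$. By (3.2), $T\le k$. Thus $D$ is an integrable dimension function.

Next, the map $x\mapsto(\mathbf 1_C(x))_{C\in\mathcal C}$ takes countably many values on $\{D\le k\}$. Indeed, since $\mathcal C$ is countable, an uncountable subset of $\{0,1\}^{\mathcal C}$ is split into two uncountable parts by some coordinate. By iteration the dual dimension would be infinite, contrary to a).

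Hence $\mathcal X$ is, up to a null set, a countable union of Borel sets $B_j$ on which all the indicators are constant. Let $U_m$ be the complement of $B_1\cup\dots\cup B_m$, and partition $\mathcal C$ according to the traces on $B_1,\dots,B_m$. The associated differences vanish outside $U_m$. By (7.2), for every $P$-sequence,

$$\mathbb E\|W_n\|_{\mathcal D}^2\le32\|w\mathbf 1_{U_m}\|_2^2,$$

which tends to zero with $1/m$. So the conditions of Theorem 3.3 hold, and Theorem 5.1 gives the convergence.

Finally, let $\mathcal C$ have dimension at most $k$ on a Borel set $A$ with $P(A)>0$. Given a marked sequence, keep the first $m$ of the points $X_1,\dots,X_n$ which fall in $A$, with their signs. If there are fewer, complete the list with a fixed point of $A$ and new signs, which can only increase the expected supremum. Each sign is independent of its point and of the earlier terms, so the law of the list is a mixture of those considered in b). By Markov's inequality,

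$$\mathbb P(\|R_n\|_{\mathcal C\cap A}>u)\le\frac{nP(A)}m+\frac{K\sqrt{km}}{u\sqrt n}.$$

With $m=\lceil64nP(A)\rceil$, Lemma 6.3 yields $\Lambda(\mathcal C\cap A)\le K\sqrt{kP(A)}$. Apply this to $\{D\le1\}$ and to the sets $\{2^r<D\le2^{r+1}\}$. By (3.4) and the triangle inequality, (4.2) implies $\Lambda(\mathcal C)<\infty$. $\square$

For half-lines, $R_n$ is a marked empirical process of the kind used to test time series models. Koul and Stute [17] obtain the convergence of such processes under assumptions on the conditional densities. The next result shows that no smoothness of the marginal can replace assumptions of that kind.

**Corollary 4.3.** *Let $\mathcal X=\mathbb R$ and $\mathcal C=\{]-\infty,t],\ t\in\mathbb Q\}$. If $\Lambda(\mathcal C)$ is finite, then $P$ is purely atomic with finite Shannon entropy. The converse holds when $P$ is carried by the positive integers and has nonincreasing masses.*

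*Proof.* Let $D$ be an integrable dimension function. By binary search, $\{D\le k\}$ has fewer than $2^{k+1}$ points. Hence $P$ is purely atomic and $s=\sum_x4^{-D(x)}$ is finite. By Jensen's inequality the entropy is at most $P(D)\log4+\log s$.

For the converse, $P(\{j\})\le1/j$ shows that $\sum P(\{j\})\log j$ is finite. Let $B_0=\{1,2\}$ and let $B_r$ be the set of integers in $]2^{2^{r-1}},2^{2^r}]$ for $r\geq 1$. Then $\sum2^rP(B_r)$ is finite, and so is $\sum\sqrt{P(B_r)}$. Now

$$\|R_n\|_{\mathcal C}\le\sum_r|R_n(\mathbf 1_{B_r})|+\Big(\sum_r\|R_n\|^2_{\mathcal C\cap B_r}\Big)^{1/2},$$

and $\Lambda(\mathcal C\cap B_r)^2\le K2^rP(B_r)$ by Lemma 7.2. We conclude with (3.4). $\square$

### 4.3 Banach spaces

Let $B$ be a separable Banach space and $P$ a symmetric probability on $B$ for which continuous linear forms are square integrable. Let $\mathcal F$ be a countable norming subset of the dual unit ball. Consider the stationary ergodic sequences with marginal $P$ whose images under continuous linear forms are martingale differences for the natural filtration of the sequence. Write $S_n$ for their partial sums.

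**Corollary 4.4.** *The variables $S_n/\sqrt n$ are bounded in probability for each of these sequences if and only if $\mathcal F$ is bounded in a $\mathcal U$-space. Their laws, as $n$ and the sequence vary, form a tight family on $B$ if and only if $\mathcal F$ is totally bounded in a $\mathcal U$-space.*

*Proof.* For such a sequence, $S_n/\sqrt n$ is the process $W_n$. If $(X_i,\varepsilon_i)$ is marked, then $(\varepsilon_iX_i)$ is such a sequence, with $S_n/\sqrt n=R_n$. So the first assertion follows from Theorem 3.2.

The class $\mathcal F$ is totally bounded for uniform convergence on any compact subset of $B$. Tightness of the family therefore implies Condition 2 of Theorem 3.3. Conversely, let $\mathcal F$ be totally bounded in a $\mathcal U$-space. By (3.3), for each $\epsilon>0$ one finite union of balls of radius $\epsilon$ has probability at least $1-\epsilon$ under all these laws. Since $B$ is complete, they form a tight family. $\square$

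## 5 Empirical central limit theorems

For a stationary $P$-sequence, let $\mathcal I$ be the invariant $\sigma$-algebra and let $Z_n(f)=n^{-1/2}\sum_{i=1}^n(f(X_i)-P(f))$. With the natural filtration, let $p_k$ be the conditional law of $X_k$ given $\mathcal M_0$. The nonuniform mixing coefficients of [12] are

$$\beta_{\infty,1}(k)=\sup_{j\ge k}\tfrac12\,\mathbb E\big(|p_j-P|(\mathcal X)\big).$$

Let $Q_f$ be the generalized inverse of $t\mapsto P(|f|>t)$.

Two one-dimensional results are recalled in [12], Section 5. First, for $f$ in $\mathbb L^2(P)$, $W_n(f)$ converges to a mixture of centered normal laws with variance $\mathbb E(W_1(f)^2|\mathcal I)$. Second, if $\sum_k\int_0^{\beta_{\infty,1}(k)}Q_f^2(u)\,du$ is finite, then $Z_n(f)$ converges to a mixture of centered normal laws with variance $\sum_{k\in\mathbb Z}\mathrm{Cov}(f(X_0),f(X_k)|\mathcal I)$. For a whole class, it is enough to impose these hypotheses on the weight.

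**Theorem 5.1.** *Let $\mathcal F$ be a countable totally bounded subset of a $\mathcal U$-space with weight $w$, and consider a stationary $P$-sequence.*

1. *$W_n$ converges weakly in $\ell^\infty(\mathcal F)$ to a tight mixture of centered Gaussian processes, with covariance $\mathbb E(W_1(f)W_1(g)|\mathcal I)$.*
2. *If the filtration is the natural one and*
$$\sum_{k>0}\int_0^{\beta_{\infty,1}(k)}Q_w^2(u)\,du<\infty,$$
*then $Z_n$ converges weakly in $\ell^\infty(\mathcal F)$ to a tight mixture of centered Gaussian processes, with covariance $\sum_{k\in\mathbb Z}\mathrm{Cov}(f(X_0),g(X_k)|\mathcal I)$.*

*Proof.* Every $f$ in the space satisfies $|f|\le\|f\|w$, so finite-dimensional convergence follows from the results just recalled. In the first case, tightness is given by Theorem 3.3.

In the second case, let $\mathcal G$ be a finite subset of the unit ball, and apply Lemma 7.1 on its span to $y_i=\delta_{X_i}-P$. We have

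$$|y_0|_*\le w(X_0)+P(w)\quad\text{and}\quad|\mathbb E(y_k|\mathcal M_0)|_*\le\int w\,d|p_k-P|.$$

The measure $\frac12\mathbb P(d\omega)|p_k-P|(dx)$ has mass at most $\beta=\beta_{\infty,1}(k)$, and its marginals are dominated by $\mathbb P$ and $P$. Since $\beta P(w)^2\le\int_0^\beta Q_w^2$, the Cauchy-Schwarz inequality gives

$$\mathbb E\big(|y_0|_*|\mathbb E(y_k|\mathcal M_0)|_*\big)\le4\int_0^\beta Q_w^2(u)\,du.$$

Consequently

$$\mathbb E\|Z_n\|_{\mathcal G}^2\le8\|w\|_2^2+16\sum_{k>0}\int_0^{\beta_{\infty,1}(k)}Q_w^2(u)\,du.$$

This extends to countable $\mathcal G$ by monotone convergence. Partitioning $\mathcal F$ into cells of small diameter, we obtain (2.1) for $Z_n$. $\square$

By Lemma 7.2, a countable class with a finite entropy integral in $\mathbb L^\infty(P)$ admits a constant weight. For such classes, the assumption $\sum\phi_{\infty,1}(k)<\infty$ in the fifth case of [12], Theorem 5.2, can therefore be weakened to $\sum\beta_{\infty,1}(k)<\infty$. For variables in a 2-smooth space with a Schauder basis, see Bigot [6].

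## 6 Construction of the norm

In Proposition 6.2 and Lemma 6.3, $\mathcal F$ is an arbitrary countable class of $\mathbb L^2(P)$.

**Definitions 6.1.** *A strategy is a finite sequence $(a_t,x_t,e_t)_{1\le t\le T}$ of random variables, where $a_t$ is nonnegative and bounded, $x_t$ takes its values in $\mathcal X$, and $e_t$ is a fair sign independent of the $\sigma$-algebra generated by $(a_t,x_t)$ and the earlier triples. Its gain $G$ and its cost $\mu$ are*

$$G(f)=\sum_{t=1}^Ta_te_tf(x_t),\qquad\mu(A)=\mathbb E\sum_{t=1}^Ta_t^2\mathbf 1_A(x_t).$$

*The strategy is regular if $\mu$ has a bounded density with respect to $P$. It is a tree if each $(a_t,x_t)$ is a function of $e_1,\dots,e_{t-1}$. It is a block of length $n$ if $T=n$, all the $a_t$ equal 1, and $\mu=nP$.*

Let $V_1,\dots,V_r$ be random real functions on $\mathcal F$, and let $\eta_1,\dots,\eta_r$ be fair signs, independent of each other and of the $V_j$. Then

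$$\mathbb P\Big(\Big\|\sum_j\eta_jV_j\Big\|_{\mathcal F}>u\Big)\ge\frac12\,\mathbb P\Big(\max_j\|V_j\|_{\mathcal F}>u\Big).\tag{6.1}$$

To see this, condition on the $V_j$ and choose $j$ and $f$ with $|V_j(f)|>u$. Whatever the other signs, one of the two values of $\eta_j$ makes the sum exceed $u$ in absolute value at $f$.

**Proposition 6.2.** *Let $\lambda>0$. Either $\Lambda(\mathcal F)\le18\lambda$, or for every sufficiently large $n$ there is a block of length $n$ such that*

$$\mathbb P\big(\|G\|_{\mathcal F}>\lambda\sqrt n/7\big)\ge1/8.\tag{6.2}$$

*Proof.* For a regular strategy, write $h=d\mu/dP$ and $p=\mathbb P(\|G\|_{\mathcal F}>1)$. We first suppose that

$$p\le\lambda^2\|h\|_\infty\quad\text{for every regular strategy,}\tag{6.3}$$

and we prove that $\Lambda(\mathcal F)\le18\lambda$.

*The weight.* Two strategies can be given the same length by adding null steps, and one can choose between them with an independent coin. Hence the functions $\lambda^2h-p$ form a convex subset of $\mathbb L^\infty(P)$. By (6.3), it does not meet the open cone of functions with negative essential supremum. The Hahn-Banach theorem provides a positive linear form $\ell$ with $\ell(1)=1$ such that $p\le\lambda^2\ell(h)$ for every regular strategy.

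By the Yosida-Hewitt decomposition [28], $\lambda^2\ell(h)=P(vh)+\ell_0(h)$. Here $v\ge0$, $P(v)\le\lambda^2$, and $\ell_0$ is a positive form for which there are sets $A_j$ with $P(A_j)\to0$ and $\ell_0(\mathbf 1_{A_j^c})=0$.

Given a regular strategy, replace $a_t$ by $a_t\mathbf 1_{x_t\notin A_j}$. The new density $h\mathbf 1_{A_j^c}$ is annihilated by $\ell_0$. Since $\mu(A_j)\to0$, the probability that the gain is modified tends to zero. It follows that $p\le P(vh)$. By homogeneity, for all $u>0$,

$$u^2\,\mathbb P(\|G\|_{\mathcal F}>u)\le\mathbb E\sum_ta_t^2v(x_t).\tag{6.4}$$

*Passage to trees.* Take $v$ finite everywhere. The map $\Theta(x)=(v(x),(f(x))_{f\in\mathcal F})$ has values in the separable metrizable space $\mathbb R\times\mathbb R^{\mathcal F}$. Let $\mathcal X_0$ be the inverse image of the support of its law, so that $P(\mathcal X_0)=1$.

Consider a tree with points in $\mathcal X_0$. Replace each of its finitely many points $x$ by a random point, independent of the signs, drawn from $P$ conditioned on $\Theta$ being in a small neighborhood of $\Theta(x)$. This gives a regular strategy. As the neighborhoods shrink, the right side of (6.4) converges to that of the tree, and so does $G(f)$ for each $f$. By Fatou's lemma, (6.4) holds for all trees in $\mathcal X_0$. Trees with one step give $\sup_{f\in\mathcal F}f(x)^2\le v(x)$ on $\mathcal X_0$.

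*A second moment bound.* We use Burkholder's extrapolation method [10]. For a tree in $\mathcal X_0$, let $G_t$ be the gain of the first $t$ steps, and put

$$G^*=\max_t\|G_t\|_{\mathcal F},\qquad V_t^2=\sum_{s\le t}a_s^2v(x_s).$$

Note that $G^*$ is bounded and that $V_t$ is a function of $e_1,\dots,e_{t-1}$. Stopping the tree at $\tau=\min\{t:\|G_t\|_{\mathcal F}>u\}$ shows that (6.4) holds with $G^*$ in place of $\|G\|_{\mathcal F}$.

Let $0<\gamma<1$. Given $e_1,\dots,e_\tau$, the later steps, with $a_t$ replaced by $a_t\mathbf 1_{V_t\le\gamma u}$, form a tree for which the right side of (6.4) is at most $\gamma^2u^2$. On the event $\{G^*>3u,V_T\le\gamma u\}$ we have $\|G_\tau\|_{\mathcal F}\le2u$, so the maximal gain of that tree exceeds $u$. Therefore

$$\mathbb P(G^*>3u)\le\gamma^2\,\mathbb P(G^*>u)+\mathbb P(V_T>\gamma u).$$

Integrate against $2u\,du$ and take $\gamma^2=1/18$. With $w=18\sqrt v$, every tree in $\mathcal X_0$ satisfies

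$$\mathbb E\|G\|_{\mathcal F}^2\le\mathbb E\sum_ta_t^2w(x_t)^2.\tag{6.5}$$

*The norm.* Following Pisier [23], define, for a finitely supported signed measure $z$ on $\mathcal X_0$,

$$\Phi(z)=\sup\Big\{\mathbb E\|z+G\|_{\mathcal F}^2-\mathbb E\sum_ta_t^2w(x_t)^2\Big\},$$

where the supremum is over all trees in $\mathcal X_0$. The function $\Phi$ is even and homogeneous of degree two. The null tree gives $\Phi(z)\ge\|z\|_{\mathcal F}^2$, and (6.5) gives $\Phi(0)=0$. Grafting two trees on a common first step, we obtain

$$\tfrac12\big(\Phi(z+a\delta_x)+\Phi(z-a\delta_x)\big)\le\Phi(z)+a^2w(x)^2\tag{6.6}$$

for real $a$ and $x$ in $\mathcal X_0$. By induction on the size of the support, $\Phi$ is finite.

Let $L$ be the linear span of $\mathcal F$. Its elements are continuous functions of $\Theta$, so those which vanish almost surely vanish everywhere on $\mathcal X_0$. Put

$$\|f\|^2=\sup_z\{2z(f)-\Phi(z)\}.$$

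The right side is nonnegative, convex, even and homogeneous of degree two in $f$, and it is at most 1 on $\mathcal F$. So $\|.\|$ is a seminorm on $L$ whose unit ball contains $\mathcal F$.

Test $f+g$ with $z+a\delta_x$ and $f-g$ with $z-a\delta_x$. By (6.6),

$$\tfrac12\big(\|f+g\|^2+\|f-g\|^2\big)\ge2z(f)-\Phi(z)+2ag(x)-a^2w(x)^2.$$

Taking the supremum over $z$, $a$ and $x$ gives (3.1), which also shows that $\|.\|$ is a norm. Thus $\Lambda(\mathcal F)\le\|w\|_2\le18\lambda$.

*The blocks.* Suppose now that (6.3) fails. Then some strategy has $p>0$ and cost at most $p\lambda^{-2}P$. Play $\lceil1/p\rceil\le2/p$ independent copies one after the other, multiplying all the signs of each copy by a new fair sign. By (6.1), the resulting strategy satisfies

$$\mu\le2\lambda^{-2}P,\qquad\mathbb P(\|G\|_{\mathcal F}>1)\ge\tfrac12(1-\exp(-1))>0.31.$$

Set $m=\lambda\sqrt n/7$ and $k_t=\lfloor ma_t\rfloor$. We replace step $t$ by a run of unit steps, all at the point $x_t$. Their signs are new fair signs, and the run ends when their sum reaches $\pm k_t$. We read $e_t$ as the sign of this sum, or draw it separately if $k_t=0$. We then draw $(a_{t+1},x_{t+1})$ from its conditional law given the earlier triples. In this way the triples keep their joint law, and the gain of all the unit steps is

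$$f\mapsto\sum_tk_te_tf(x_t).$$

By Fatou's lemma, for large $n$ its norm exceeds $m$ with probability at least $0.3$.

The conditional mean length of run $t$ is $k_t^2$. Hence the mean number of unit steps in a set $A$ is at most $m^2\mu(A)\le2nP(A)/49$. In particular, there are more than $n$ unit steps with probability at most $2/49$.

Discard the steps after the $n$-th, and let $\mu'\le2nP/49$ be the cost of those that remain. Complete them up to length $n$ by independent points with law

$$\frac{nP-\mu'}{n-\mu'(\mathcal X)},$$

carrying new fair signs. The mean number of added points is $n-\mu'(\mathcal X)$, so the total cost is exactly $nP$ and we have a block. The added gain is conditionally symmetric. By (6.1), the probability in (6.2) is at least $\frac12(0.3-2/49)\ge1/8$. $\square$

We now assemble blocks into stationary sequences.

**Lemma 6.3.** *If $\Lambda(\mathcal F)>18\lambda>0$, then for every sufficiently large $n$ there is a marked sequence with*

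$$\mathbb P(\|R_{2n}\|_{\mathcal F}>\lambda/10)\ge1/16.$$

*If $\Lambda(\mathcal F)=\infty$, there is an absolutely regular marked sequence for which $\|R_n\|_{\mathcal F}$ is not bounded in probability.*

*Proof.* Suppose given finitely or countably many blocks, the $k$-th of length $n_k$ and satisfying (6.2) with $\lambda=\lambda_k$. Let $\pi_k$ be positive numbers with sum 1. Choose $c$ so that the numbers $q_k=c\pi_k/n_k$ have sum 1.

Cut $\mathbb Z$ into intervals by a stationary renewal process, an interval being of type $k$ and length $n_k$ with probability $q_k$. The mean length is $c$. On each interval put an independent copy of the block of its type, and multiply all the signs of that copy by a new fair sign.

The sequence so obtained is stationary and regenerative, hence ergodic. It is absolutely regular if the $n_k$ have greatest common divisor 1 (see [5]). Given the intervals, each sign is fair and independent of its point and of the past. A fixed time occupies any given position in an interval of type $k$ with probability $\pi_k/n_k$. Since block $k$ has cost $n_kP$, the marginal is $P$. So we have a marked sequence.

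Condition on the intervals and apply (6.1) to their contributions to $R_N$. This gives

$$\mathbb P\Big(\|R_N\|_{\mathcal F}>\frac{\lambda_k}7\sqrt{\frac{n_k}N}\Big)\ge\frac1{16}\,\mathbb P\big([1,N]\text{ contains an interval of type }k\big).\tag{6.7}$$

With one type of length $n$ and $N=2n$, the last probability equals 1. This proves the first assertion.

If $\Lambda(\mathcal F)=\infty$, take $\lambda_k=2^k$ and $\pi_k=2^{-k}$ for $k\ge1$, with $n_1$ and $n_2$ coprime. Put $N_k=4n_k/\pi_k$. The first renewal after time 0 occurs before $N_k/2$ with probability tending to 1. By Wald's identity, the time from this renewal to the end of the next interval of type $k$ has mean $c/q_k=N_k/4$. It is therefore at most $N_k/2$ with probability at least $1/2$. From (6.7),

$$\liminf_{k\to\infty}\mathbb P\big(\|R_{N_k}\|_{\mathcal F}>2^{k/2}/14\big)\ge1/32.\qquad\square$$

*From $W_n$ to $R_n$.* Let $(X_i,\varepsilon_i)$ be a marked sequence, and let $(Y_i)$ be an independent i.i.d. sequence with law $P$. Put $X_i'=X_i$ if $\varepsilon_i=1$ and $X_i'=Y_i$ otherwise. With $\zeta_i=(X_i,Y_i,\varepsilon_i,X_{i+1},Y_{i+1})$, this is an ergodic $P$-sequence. Its martingale increments are $\varepsilon_i(f(X_i)-f(Y_i))/2$. Its process $W_n'$ therefore satisfies

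$$R_n=2W_n'+R_n^0,\qquad R_n^0(f)=\frac1{\sqrt n}\sum_{i=1}^n\varepsilon_if(Y_i).\tag{6.8}$$

The law of $R_n^0$ does not depend on the marked sequence. Let $W_n^0$ be the empirical process of $(Y_i)$. In $R_n^0$, center the functions, condition on the signs, and separate the positive signs from the negative ones. The sizes of both groups tend to infinity. Hence, for any countable class $\mathcal G$,

$$\limsup_n\mathbb P(\|R_n^0\|_{\mathcal G}>3u)\le2\limsup_n\mathbb P(\|W_n^0\|_{\mathcal G}>u)+u^{-2}\sup_{g\in\mathcal G}P(g)^2.\tag{6.9}$$

*Proof of Theorem 3.2.* Inequality (3.3) and the upper bound in (3.4) follow from (7.2). They show that 3 implies 1. By (6.8) and (6.9), 1 implies 2. The second part of Lemma 6.3 shows that 2 implies 3. Its first part shows that the supremum in (3.4) is at least $\lambda/40$ whenever $18\lambda<\Lambda(\mathcal G)$, which is the lower bound. $\square$

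*Proof of Theorem 3.3.* Assume 4, with weight $w$. A partition into cells of diameter at most $\eta$ has $\Lambda(\mathcal D)\le\eta\|w\|_2$. So (3.3) gives both 1 and 3.

Assume 1. Take a partition satisfying (2.1), and refine it so that $P(g)^2\le\epsilon^3$ on $\mathcal D$. By (6.8) and (6.9),

$$\limsup_n\ \sup\ \mathbb P(\|R_n\|_{\mathcal D}>5\epsilon)\le4\epsilon,$$

the supremum being over the marked sequences. This gives 2.

Assume 2. By Lemma 6.3, there are finite partitions whose classes of differences satisfy $\Lambda(\mathcal D_k)\le4^{-k}$, $k\ge1$. Let

$$\mathcal G=\mathcal F\cup\bigcup_{k\ge1}2^k\mathcal D_k.$$

The class $\mathcal F$ is contained in the sum of a finite set and $\mathcal D_1$. By the upper bound in (3.4) and the triangle inequality, $\mathbb E\|R_n\|_{\mathcal G}^2$ is bounded over all $n$ and all marked sequences. By the lower bound, $\mathcal G$ lies in the unit ball of a $\mathcal U$-space. In that space the cells of the $k$-th partition have diameter at most $2^{-k}$, which gives 4.

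It remains to show that 3 implies 1. Put $\mathcal F^\delta=\{f-g:f,g\in\mathcal F,\ \|f-g\|_2\le\delta\}$. Consider a partition with $m$ cells. For each ordered pair of cells which contributes to $\mathcal F^\delta$, select one such difference. Then $\|W_n\|_{\mathcal F^\delta}\le2\|W_n\|_{\mathcal D}+V$, where $V$ is the maximum of $|W_n|$ over the selected differences and $\mathbb EV^2\le m^2\delta^2$. So any tight $W_n$ satisfies

$$\lim_{\delta\to0}\limsup_n\mathbb P(\|W_n\|_{\mathcal F^\delta}>\epsilon)=0\quad\text{for all }\epsilon>0.\tag{6.10}$$

Under 3, $\mathcal F$ is a Donsker class for i.i.d. observations. Since its means are bounded, it is totally bounded in $\mathbb L^2(P)$ (see [26], Section 2.1). By Theorem 3.2, all the variables $\|W_n\|_{\mathcal F}$ are almost surely finite.

If 1 fails, there is therefore $\epsilon>0$ with the following property: for each $k$ and for arbitrarily large $n_k$, some $P$-sequence has $\mathbb P(\|W_{n_k}\|_{\mathcal F^{1/k}}>\epsilon)>\epsilon$. Put independent stretches of these sequences end to end, the $k$-th of length $n_k$. Each keeps its own filtration, enlarged by the earlier stretches. Let $N_k=n_1+\dots+n_k$.

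Choose $n_k\ge N_{k-1}$ so large that the sum over the earlier stretches has $\mathcal F^1$-norm at most $\epsilon\sqrt{n_k}/2$ with probability at least $1-\epsilon/2$. The resulting $P$-sequence satisfies

$$\mathbb P(\|W_{N_k}\|_{\mathcal F^{1/k}}>\epsilon/3)\ge\epsilon/2\quad\text{for all }k,$$

which contradicts (6.10). $\square$

## 7 Appendix

The first lemma combines the classical duality between convexity and smoothness with the telescoping argument of Dedecker and Rio [13].

**Lemma 7.1.** *Let $L$ be a finite-dimensional $\mathcal U$-space with weight $w$. Let $\|.\|_*$ and $|.|_*$ be the dual norms of $\|.\|$ and $|.|_w$. If $y_1,\dots,y_n$ are square integrable random linear forms on $L$, adapted to $(\mathcal M_i)$, then*

$$\mathbb E\Big\|\sum_{i=1}^ny_i\Big\|_*^2\le2\sum_{i=1}^n\mathbb E|y_i|_*^2+4\sum_{1\le j<i\le n}\mathbb E\big(|y_j|_*\,|\mathbb E(y_i|\mathcal M_j)|_*\big).$$

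*Proof.* For a linear form $z$, the function $\psi_z(f)=\|f\|^2-2z(f)$ has minimum $-\|z\|_*^2$. Let $J(z)$ be a minimizer. Applying (3.1) at the midpoint of $f$ and $J(z)$, we get

$$\psi_z(f)\ge\psi_z(J(z))+\tfrac12|f-J(z)|_w^2.\tag{7.1}$$

In particular the minimizer is unique, and $J(0)=0$. Since $\psi_{z+y}=\psi_z-2y$, it follows that

$$\|z+y\|_*^2\le\|z\|_*^2+2y(J(z))+2|y|_*^2.$$

Write (7.1) for $z$ at the point $J(z+y)$ and for $z+y$ at the point $J(z)$. Adding the two gives $|J(z+y)-J(z)|_w\le2|y|_*$.

With $s_i=y_1+\dots+y_i$, we thus have

$$\|s_n\|_*^2\le2\sum_i|y_i|_*^2+2\sum_{j<i}y_i\big(J(s_j)-J(s_{j-1})\big).$$

Conditioning the term of index $(j,i)$ on $\mathcal M_j$ yields the result. $\square$

On a finite-dimensional subspace of a $\mathcal U$-space, $|\delta_x|_*\le w(x)$ for almost every $x$. Apply the lemma to martingale differences, for which the last sum vanishes, and use monotone convergence. For any countable subset $\mathcal G$ of the unit ball and any Borel set $U$, we obtain

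$$\mathbb E\sup_{g\in\mathcal G}W_n(g\mathbf 1_U)^2\le8\|w\mathbf 1_U\|_2^2,\qquad\mathbb E\|R_n\|_{\mathcal G}^2\le2\|w\|_2^2.\tag{7.2}$$

The next lemma shows that the criterion contains the entropy conditions of Jain-Marcus type (compare [29] and [21]).

**Lemma 7.2.** *Let $w$ be in $\mathbb L^2(P)$ and let $|f|_w\le1$ on $\mathcal F$. Let $N(u)$ be the covering numbers of $\mathcal F$ for $|.|_w$. If $\int_0^1\sqrt{\log N(u)}\,du$ is finite, then $\mathcal F$ is totally bounded in a $\mathcal U$-space whose weight is a multiple of $w$. If $\mathcal F$ is finite, then*

$$\Lambda(\mathcal F)\le K\|w\|_2\sqrt{\max(1,\log|\mathcal F|)}.$$

*Proof.* Let $\pi_0f=0$, and for $k\geq1$ let $\pi_kf$ approximate $f$ within $2^{-k}$ in a minimal net. The set $\mathcal G_k$ of the differences $\pi_kf-\pi_{k-1}f$ is finite, and $|g|_w\le\delta_k=3\cdot2^{-k}$ on it. Put

$$q_k=2\max(1,\log|\mathcal G_k|),\qquad p_k=\frac{q_k}{q_k-1},\qquad c_k=\delta_k\sqrt{q_k}.$$

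By assumption $c=\sum c_k$ is finite. Consider the arrays $a=(a_k)$, with $a_k\in\mathbb R^{\mathcal G_k}$, for which

$$\|a\|^2=\sum_kc_k\|a_k\|_{\ell^{p_k}}^2<\infty,$$

and set $Sa=\sum_k\sum_{g\in\mathcal G_k}a_k(g)g$. Since $|\mathcal G_k|^{2/q_k}\le3$ and $p_k-1\ge1/q_k$, the inequalities of Hölder and Cauchy-Schwarz give

$$|Sb|_w^2\le3c\sum_kc_k(p_k-1)\|b_k\|_{\ell^{p_k}}^2.$$

For $1<p\le2$, the norm of $\ell^p$ satisfies (see [4])

$$\|x\|^2+(p-1)\|y\|^2\le\tfrac12\big(\|x+y\|^2+\|x-y\|^2\big).$$

Hence $\|a\|^2+|Sb|_w^2/(3c)\le\frac12(\|a+b\|^2+\|a-b\|^2)$. The range of $S$, with the quotient norm, is therefore a $\mathcal U$-space with weight $\sqrt{3c}\,w$. It contains $\mathcal F$, and $\|f-\pi_kf\|^2\le\sum_{j>k}c_j$, which proves total boundedness. For finite $\mathcal F$, use the same construction with the single level $\mathcal G_1=\mathcal F$ and $\delta_1=1$. $\square$

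**Example 7.3.** Let $P$ be the joint law of a uniform variable $U$ on $[0,1[$ and of independent fair signs $r_{k,j}$, where $k\ge1$ and $1\le j\le2^k$.

The class of the functions $k^{-1/2}r_{k,j}$ satisfies Condition 1 of Theorem 3.2, by Azuma's inequality and a union bound. It is not a Donsker class even for i.i.d. observations. Indeed, for any partition into $m$ cells, one cell contains at least $2^k/m$ functions of level $k$, and the range of that many independent standard normal variables is of order $\sqrt k$.

Now let $\mathcal F_k$ consist of the $4^k$ functions $k^{-1/2}\mathbf 1_I(U)r_{k,j}$, where $I$ is a dyadic interval of length $2^{-k}$. Let $\mathcal F=\bigcup\mathcal F_k$. If $U_i$ is constant in time and the signs are i.i.d., the preceding argument shows that $W_n$ is not tight. So the conditions of Theorem 3.3 fail.

Nevertheless $W_n$ converges for every ergodic $P$-sequence. Fix $\epsilon>0$ and $k_0$, and put $\theta=2^{1-k_0}$. Let $E_n$ be the event that, for every dyadic interval $I$ of length $2^{-k_0}$, the averages over $i\le n$ of $\mathbf 1_I(U_i)$ and of $\mathbb P(U_i\in I|\mathcal M_{i-1})$ are both at most $\theta$. By the ergodic theorem, $\mathbb P(E_n)\to1$.

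Let $f\in\mathcal F_k$ with $k\ge k_0$. If $k>\theta^2n/\epsilon^2$, then $|W_n(f)|\le2\theta\sqrt{n/k}\le2\epsilon$ on $E_n$. Otherwise, Bernstein's inequality for martingales [15] gives

$$\mathbb P(|W_n(f)|>\epsilon,\ E_n)\le2\exp\big(-\epsilon^2k/(4\theta)\big).$$

After multiplication by $4^k$, the sum of these bounds over $k\ge k_0$ tends to zero as $k_0$ tends to infinity. Hence $W_n$ is tight, and its finite-dimensional marginals converge by [7], [16].

## Bibliography

[1] N. Alon, O. Ben-Eliezer, Y. Dagan, S. Moran, M. Naor and E. Yogev: Adversarial laws of large numbers and optimal regret in online classification. *Proceedings of the 53rd ACM Symposium on Theory of Computing* (2021).

[2] N. Alon, R. Livni, M. Malliaris and S. Moran: Private PAC learning implies finite Littlestone dimension. *Proceedings of the 51st ACM Symposium on Theory of Computing* (2019).

[3] J. Bae and S. Levental: Uniform CLT for Markov chains and its invariance principle: a martingale approach. *Journal of Theoretical Probability* **8** (1995), 549-570.

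[4] K. Ball, E. A. Carlen and E. H. Lieb: Sharp uniform convexity and smoothness inequalities for trace norms. *Inventiones Mathematicae* **115** (1994), 463-482.

[5] H. C. P. Berbee: *Random Walks with Stationary Increments and Renewal Theory.* Mathematical Centre Tracts **112**, Amsterdam, 1979.

[6] A. Bigot: Central limit theorem under the Dedecker-Rio condition in some Banach spaces. arXiv:2307.01564 (2023).

[7] P. Billingsley: The Lindeberg-Lévy theorem for martingales. *Proceedings of the American Mathematical Society* **12** (1961), 788-792.

[8] M. Blanchard, A. Shetty and A. Rakhlin: Characterizing online and private learnability under distributional constraints via generalized smoothness. arXiv:2602.20585 (2026).

[9] A. Block, Y. Dagan and A. Rakhlin: Majorizing measures, sequential complexities, and online learning. arXiv:2102.01729 (2021).

[10] D. L. Burkholder: Distribution function inequalities for martingales. *Annals of Probability* **1** (1973), 19-42.

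[11] C. Cuny: Invariance principles under the Maxwell-Woodroofe condition in Banach spaces. *Annals of Probability* **45** (2017), 1578-1611.

[12] J. Dedecker and S. Louhichi: Maximal inequalities and empirical central limit theorems. In *Empirical Process Techniques for Dependent Data*, Birkhäuser, Boston, 2002, 137-159.

[13] J. Dedecker and E. Rio: On the functional central limit theorem for stationary processes. *Annales de l'Institut Henri Poincaré Probabilités et Statistiques* **36** (2000), 1-34.

[14] P. Doukhan, P. Massart and E. Rio: Invariance principles for absolutely regular empirical processes. *Annales de l'Institut Henri Poincaré Probabilités et Statistiques* **31** (1995), 393-427.

[15] D. A. Freedman: On tail probabilities for martingales. *Annals of Probability* **3** (1975), 100-118.

[16] I. A. Ibragimov: A central limit theorem for a class of dependent random variables. *Theory of Probability and Its Applications* **8** (1963), 83-89.

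[17] H. L. Koul and W. Stute: Nonparametric model checks for time series. *Annals of Statistics* **27** (1999), 204-236.

[18] M. Ledoux and M. Talagrand: *Probability in Banach Spaces.* Springer, Berlin, 1991.

[19] S. Levental: A uniform CLT for uniformly bounded families of martingale differences. *Journal of Theoretical Probability* **2** (1989), 271-287.

[20] B. Maurey: *Théorèmes de factorisation pour les opérateurs linéaires à valeurs dans les espaces $L^p$.* Astérisque **11**, 1974.

[21] Y. Nishiyama: Weak convergence of some classes of martingales with jumps. *Annals of Probability* **28** (2000), 685-712.

[22] M. Ossiander: A central limit theorem under metric entropy with $L_2$ bracketing. *Annals of Probability* **15** (1987), 897-919.

[23] G. Pisier: Martingales with values in uniformly convex spaces. *Israel Journal of Mathematics* **20** (1975), 326-350.

[24] A. Rakhlin, K. Sridharan and A. Tewari: Sequential complexities and uniform martingale laws of large numbers. *Probability Theory and Related Fields* **161** (2015), 111-153.

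[25] N. Srebro, K. Sridharan and A. Tewari: On the universality of online mirror descent. *Advances in Neural Information Processing Systems* **24** (2011).

[26] A. W. van der Vaart and J. A. Wellner: *Weak Convergence and Empirical Processes.* Springer, New York, 1996.

[27] W. A. Woyczyński: A central limit theorem for martingales in Banach spaces. *Bulletin de l'Académie Polonaise des Sciences* **23** (1975), 917-920.

[28] K. Yosida and E. Hewitt: Finitely additive measures. *Transactions of the American Mathematical Society* **72** (1952), 46-66.

[29] J. Zinn: A note on the central limit theorem in Banach spaces. *Annals of Probability* **5** (1977), 283-286.
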